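# Accelerating pure random search on lower semi-continuous constrained global optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract** A stochastic method for generally constrained black-box global optimization is presented. Suppose the objective and the constraint violation are lower semi-continuous, the essential global solution value is finite, and the solution set has measure zero. Then the expected number of evaluations needed to reach accuracy $\epsilon$ is a vanishing fraction, as $\epsilon\to0$, of the number needed by pure random search. No modulus of continuity or constraint qualification is required. The search uses the objective only in comparisons and stores a fixed number of points. For merely measurable problems, the speed-ups which can be guaranteed are characterized by an integral test. It is also shown that neither semi-continuity assumption can be dropped, and that the gain can grow arbitrarily slowly. Accelerated random search and its filter variant have no guaranteed gain, even on continuous problems with two minimizers.

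**Keywords** Pure random search · Filter · ARS · No free lunch · Bound and otherwise constrained global optimization

## 1 Introduction

We consider the problem

$$\min_{x\in\Omega} f(x)\quad\text{subject to}\quad g(x)\le 0, \tag{1}$$

where $\Omega$ is a finite box, scaled to be $[0,1]^n$. The functions $f:\Omega\to\mathbb R$ and $g:\Omega\to\mathbb R^q$ are black boxes which may be discontinuous, and $g$ may encode equality constraints. Infeasibility is measured by a function $\theta\ge0$, such as a norm of the positive part of $g$, which vanishes exactly at feasible points.

The simplest method for (1) is pure random search (hereafter PRS), which samples $\Omega$ uniformly and independently. Price, Reale and Robertson [13] give a template for more elaborate methods, based on the filters of Fletcher and Leyffer [7]. They show that these methods converge almost surely when $f$ and $\theta$ are lower semi-continuous. Their argument relies only on the uniform samples, so it applies equally to PRS. This leaves open the question which motivates adaptive sampling: under these assumptions alone, can the other samples be made to help?

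The no free lunch theorems [16] suggest not, although they do not carry over directly to continuous domains [2]. The positive results known to us use more structure. Pure adaptive search [17] is much faster than PRS, but needs uniform samples from the improving region. Partitioning methods such as DIRECT [9] have been analysed under smoothness conditions tied to the partition [5,11], and sharp instance-dependent bounds are known for certified Lipschitz optimization [3,18]. Malherbe and Vayatis [10] show that their method is never worse than PRS when a Lipschitz constant is known, and obtain faster rates under a growth condition. Closest to our question is accelerated random search (ARS) [1], from which OSCARS [12] and its filter version F-OSCARS [13] derive. On continuous bound constrained problems, and under further conditions, ARS is shown in [1] to beat PRS by a fixed factor which depends on its parameters.

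This paper answers the question. One method beats PRS by an unbounded factor on every lower semi-continuous problem with a finite essential global solution value and a solution set of measure zero (Theorem 8). The last condition excludes only problems which PRS solves exactly in finite time. The same method can be made to lose an arbitrarily small constant factor at worst on all other measurable problems.

We also determine the limits of such acceleration. For measurable problems the relevant quantity is the volume $u$ of a certain limit set of promising points. A non-increasing, right-continuous speed-up $s(u)$ can be guaranteed if and only if $\int_0^1s(u)\,du\le1$ (Theorem 10). With general constraints, no gain can be guaranteed if either $f$ or $\theta$ is merely measurable, even when near-optimal points cluster only on a set of measure zero (Theorem 11). No rate of growth can be guaranteed for the gain (Theorem 12). Finally, searching in boxes about the best known point, as ARS and F-OSCARS do, guarantees no gain even on continuous problems (Theorem 13).

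The positive result is analogous to one in active learning, where a learner improves on passive sampling without being able to verify that it has done so [4,8]. The negative results hide good points in unsampled regions, as in [14], and repeat this infinitely often, as in slow convergence theorems in statistics [6]. The integral test is the one which characterizes calibrators of p-values [15].

The next section defines the speed-up of a method. Section 3 describes and analyses the new method. Section 4 contains the results which limit all methods, and Section 5 treats ARS and OSCARS. Section 6 concludes.

## 2 Theoretical development

Let $m$ denote Lebesgue measure. Throughout, $f$ and $\theta$ are Lebesgue measurable, and $\Phi=\{\theta=0\}$ is the feasible region. A problem is *bound constrained* if $\theta\equiv0$. The notion of solution is taken from [13].

**Definition 1** (*Essential global solution*) The essential global solution value is

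$$f^*=\inf\{c: m(\{f<c,\ \theta\le\eta\})>0\ \text{ for all }\eta>0\}.$$

The solution set is $S^*=\{f\le f^*,\ \theta=0\}$.

All problems in this paper are assumed to have $f^*$ finite. For $\epsilon>0$ put

$$T_\epsilon=\{f\le f^*+\epsilon,\ \theta\le\epsilon\}\quad\text{and}\quad V(\epsilon)=m(T_\epsilon).$$

Then $V(\epsilon)>0$, and $V(\epsilon)\downarrow m(S^*)$ as $\epsilon\downarrow0$. Once $T_\epsilon$ has been sampled, the lowest sample point with $\theta\le\epsilon$ lies in $T_\epsilon$. A point of accuracy $\epsilon$ can thus be read off without knowing $f^*$.

A *method* chooses each sample point as a Borel function of a random seed, the earlier sample points, and their function values. Let $\tau_\epsilon$ be the index of its first sample point in $T_\epsilon$, and let $M_k(\epsilon)=\Pr(\tau_\epsilon>k)$. For PRS, $M_k(\epsilon)=(1-V(\epsilon))^k$ and $\mathbb E\tau_\epsilon=1/V(\epsilon)$.

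**Definition 2** (*Speed-up*) The speed-up $\sigma\in[0,\infty]$ of a method on a problem is the supremum of zero and all $s>0$ for which

$$\limsup_{k\to\infty}\ \sup_{\epsilon>0}\ \left[M_k(\epsilon)-(1-V(\epsilon))^{sk}\right]\le0. \tag{2}$$

Condition (2) says that $k$ evaluations are asymptotically at least as good as $sk$ evaluations of PRS, at every accuracy. If it holds for $s$, it holds for all smaller positive values. When $m(S^*)=0$, PRS has $\sigma=1$. When $m(S^*)>0$, any method which almost surely draws infinitely many uniform samples from $\Omega$ has $\sigma=\infty$.

Let $\gamma$ be the essential infimum of $f$ over $\Phi$, with $\gamma=\infty$ if $m(\Phi)=0$. Always $\gamma\ge f^*$, with equality for bound constrained problems.

**Definition 3** (*Limit sets*) For $c\in\mathbb R\cup\{\infty\}$, the set $K(c)$ consists of all $x\in\Omega$ such that every neighbourhood of $x$ meets $\{f\le c+\epsilon,\ \theta\le\epsilon\}$ in a set of positive measure, for every $\epsilon>0$.

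These sets are compact and increase with $c$. Near-optimal points cluster on $K(f^*)$. The larger set $K(\gamma)$ is where nearly feasible points compete with the best exactly feasible points that random sampling can find.

*Example 1* Let $\Omega=O_1\supset O_2\supset\cdots$ be dense open sets whose measures tend to zero. Let $\theta\equiv0$ and $f(x)=\inf\{1/j:x\in O_j\}$. Then $S^*=\bigcap_jO_j$ has measure zero, but $K(f^*)=\Omega$.

The following assumption rules out such behaviour. It is implied by parts (a) and (b) of Assumption 3 in [13].

**Assumption 4** (a) The function $\theta$ is lower semi-continuous at almost every point of $\Omega$.

(b) For some $\Theta>0$, the restriction of $f$ to $\{\theta\le\Theta\}$ is lower semi-continuous at almost every feasible point.

Each $x\in K(c)$ is a limit of points $x^{(i)}$ with $\theta(x^{(i)})\to0$ and $\limsup f(x^{(i)})\le c$. Hence Assumption 4 gives

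$$m(K(c))\le m(\{f\le c,\ \theta=0\})\quad\text{for all }c. \tag{3}$$

## 3 Screening and acceleration

A *box of depth $j$* is one of the $2^{nj}$ closed cubes of side $2^{-j}$ in the regular partition of $\Omega$. The method, listed as Algorithm 1, consists of independent trials. Each trial picks a target volume $v$. It screens ever finer boxes against ever stricter tests, until the boxes which pass have total volume at most $v$. Almost all of its evaluations are then spent in one of those boxes.

The depth is deliberately not forced to grow with the trial number. Without a modulus of continuity, there is no way to tell how many samples a reliable test at a given depth needs. A fixed $v$ calls for a fixed depth, and at a fixed depth the tests eventually become reliable.

**Algorithm 1** *The screening method.* The parameters are $p\in[0,1)$ and a probability measure $\nu$ on $(0,1]$. All sampling is uniform and independent. For $t=1,2,\ldots$ perform the following trial.

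1. Draw $v$ from $\nu$ and set $Q=\Omega$. If $v=1$, go to step 4.
2. With probability $p$, sample $y\in\Omega$ and set $c=f(y)$. Otherwise set $c=\infty$.
3. For $j=1,\ldots,\lfloor\log_2t\rfloor$:
   - (a) Sample $z_j\in\Omega$. If $\theta(z_j)=0$ and $f(z_j)<c$, set $c=f(z_j)$.
   - (b) Sample $t$ points in each box of depth $j$. Flag the box if one of them satisfies both $f<c$ and $\theta\le2^{-j}$.
   - (c) If the flagged boxes of depth $j$ have total volume at most $v$, let $Q$ be one of them chosen uniformly at random, and go to step 4. In this case leave $Q=\Omega$ if none is flagged.
4. Sample $N_t=t^{n+2}$ points in $Q$.

Steps 2 and 3 use at most $4t^{n+1}$ evaluations. Every trial after the first samples $\Omega$ itself at least once. Passing the sample points to a filter therefore gives a method conforming to the template of [13].

The objective is used only in comparisons. The choice in step 3(c) can be made during the sweep, by letting the $i$th flagged box replace the current candidate with probability $1/i$. The search thus retains only $v$, one threshold, one candidate box and a few counters.

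For the analysis, consider an *ideal trial*, in which the tests are exact and the depth is unlimited. Its data are $v$, the threshold $c_0$ from step 2, and an infinite sequence $z_1,z_2,\ldots$. Let $c_j$ be the threshold after step 3(a) at depth $j$, and put

$$E_j=\{f<c_j,\ \theta\le2^{-j}\}.$$

Let $U_j$ be the union of the boxes of depth $j$ which meet $E_j$ in positive measure. Both $E_j$ and $U_j$ decrease with $j$. For $v<1$, let $J$ be the least $j\ge1$ with $m(U_j)\le v$, or $\infty$ if there is none. For $v=1$, put $J=0$ and $U_0=\Omega$.

The ideal trial is *successful* if $v=1$, or if $J<\infty$ and $c_J>f^*$. Define

$$\Lambda=\mathbb E\left[v^{-1};\ \text{the ideal trial is successful}\right].$$

**Lemma 5** *Algorithm 1 has $\sigma\ge\Lambda$. If $\Lambda=\infty$ and $m(S^*)=0$, then also $V(\epsilon)\,\mathbb E\tau_\epsilon\to0$ as $\epsilon\to0$.*

*Proof* Fix $0<s<r<\Lambda$. In a successful ideal trial, $m(T_\epsilon\setminus U_J)=0$ for all small $\epsilon$. This is trivial if $v=1$. Otherwise it holds because $T_\epsilon\subset E_J$ for small $\epsilon$, and $E_J\setminus U_J$ is null. By monotone convergence there are constants $J_0$ and $\epsilon_0>0$ such that the event

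$$\mathcal G=\{J\le J_0\ \text{ and }\ m(T_{\epsilon_0}\setminus U_J)=0\}$$

satisfies $\mathbb E[v^{-1};\mathcal G]>r$.

Run trial $t\ge2^{J_0}$ with the data of the ideal trial. Let $\mathcal G_t$ be the event that $\mathcal G$ holds and that, at each depth $1\le j\le J$, the flagged boxes are exactly those forming $U_j$. A box which meets $E_j$ in a null set is almost surely not flagged. Any other box is flagged with probability tending to one as $t\to\infty$. By Fatou's lemma, $\mathbb E[v^{-1};\mathcal G_t]\ge r$ for all $t$ beyond some $t_0$.

On $\mathcal G_t$, the box $Q$ is uniformly distributed over the boxes forming $U_J$. Let $T\subset T_{\epsilon_0}$ be measurable, and put $w=m(T\cap Q)/m(Q)$ and $D=2^{nJ_0}$. On $\mathcal G_t$ we have $w\le D\,m(T)$, and the conditional mean of $w$ is $m(T)/m(U_J)\ge m(T)/v$. Since $1-(1-w)^N\ge Nw(1-Nw)$, it follows that

$$\Pr(\text{trial }t\text{ samples }T)\ \ge\ rN_t\,m(T)\,\bigl(1-DN_t\,m(T)\bigr)\qquad\text{for }t\ge t_0. \tag{4}$$

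Let $R$ be the largest integer with $\sum_{t\le R}(N_t+4t^{n+1})\le k$. The first $R$ trials end within $k$ evaluations. As $k\to\infty$ we have $\sum_{t_0\le t\le R}N_t=(1-o(1))k$ and $N_R=o(k)$.

Fix $B>0$. By (4) and independence of the trials, the first $k$ evaluations miss $T$ with probability at most $\exp(-(r-o(1))k\,m(T))$, uniformly over all $T\subset T_{\epsilon_0}$ with $m(T)\le B/k$. For large $k$ this is at most $(1-m(T))^{sk}$.

Now take $k$ large enough that also $B/k<V(\epsilon_0)$. If $V(\epsilon)\le B/k$, then $T_\epsilon\subset T_{\epsilon_0}$, and the bracket in (2) is at most zero. Otherwise $T_\epsilon$ contains a subset of $T_{\epsilon_0}$ of measure $B/k$, and so $M_k(\epsilon)\le e^{-sB}$. As $B$ is arbitrary, (2) holds. Hence $\sigma\ge\Lambda$.

For the second claim, let $\epsilon\le\epsilon_0$ and write $V=V(\epsilon)$. Let $\pi_t$ be the probability that trial $t$ samples $T_\epsilon$, and put $S_t=\prod_{i<t}(1-\pi_i)$. Then $\mathbb E\tau_\epsilon\le5\sum_tN_tS_t$. Applying (4) to a subset of $T_\epsilon$ of measure $\min\{V,1/(2DN_t)\}$ gives

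$$\pi_t\ge\frac r2\min\Bigl\{N_tV,\ \frac1{2D}\Bigr\}\qquad\text{for }t\ge t_0.$$

Let $t_1$ be the largest $t$ with $N_tV\le1/(2D)$. Since $V\to0$, we have $t_1\to\infty$ as $\epsilon\to0$.

In $\sum_tN_tS_t$, the terms with $t<t_0$ have bounded sum. Those with $t_0\le t\le t_1$ sum to at most $2(rV)^{-1}\sum_t\pi_tS_t\le2/(rV)$. The remaining terms sum to at most

$$N_{t_1}S_{t_1+1}\sum_{i\ge1}(1+i)^{n+2}\Bigl(1-\frac r{4D}\Bigr)^{i-1}=O\bigl(S_{t_1+1}/V\bigr).$$

Because $N_{t_1+1}V>1/(2D)$, we have $V\sum_{t_0\le t\le t_1}N_t\to\infty$, and so $S_{t_1+1}\to0$. Thus $\limsup V\,\mathbb E\tau_\epsilon\le10/r$, where $r$ is arbitrary. □

### 3.1 Measurable problems

The first result needs no continuity of any kind.

**Theorem 6** *On every problem, with $u=m(K(\gamma))$, Algorithm 1 has*

$$\sigma\ \ge\ \nu(\{1\})+(1-p)\int_{(u,1)}\frac{\nu(dv)}v. \tag{5}$$

*If $m(S^*)=0$, the same bound holds for $\Lambda$.*

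*Proof* If $m(S^*)>0$ then $\sigma=\infty$, so assume $m(S^*)=0$. Almost surely every feasible $z_j$ then has $f(z_j)>f^*$. Hence $c_0>f^*$ implies $c_j>f^*$ for all $j$. Moreover $c_j$ decreases to $c_\infty=\min\{c_0,\gamma\}$, almost surely.

Let $x\in\bigcap_jU_j$ and $\epsilon>0$. For large $j$, a given neighbourhood of $x$ contains a box which meets $E_j$ in positive measure. Also $E_j\subset\{f\le c_\infty+\epsilon,\ \theta\le\epsilon\}$ for large $j$. Thus $x\in K(c_\infty)$, and so

$$\lim_{j\to\infty}m(U_j)\le m(K(c_\infty)). \tag{6}$$

The ideal trial is therefore almost surely successful when $c_0=\infty$ and $v>u$. It is also successful when $v=1$. This bounds $\Lambda$ below by the right hand side of (5), and Lemma 5 completes the proof. □

For bound constrained problems, an infinite speed-up is the typical case even among measurable objectives.

**Corollary 7** *Let $\int v^{-1}\nu(dv)=\infty$, let $\theta\equiv0$, and let $f$ be measurable and bounded below. Then Algorithm 1 has $\sigma=\infty$ on the objective $f(x)+\beta x_1$ for all but countably many $\beta\in\mathbb R$.*

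*Proof* Let $\underline f(x)$ be the supremum, over neighbourhoods of $x$, of the essential infimum of $f$ on the neighbourhood. Let $f^*_\beta$ be the essential infimum of $f+\beta x_1$. The set $K(\gamma)$ for this objective is $K_\beta=\{x:\underline f(x)+\beta x_1=f^*_\beta\}$.

For $\beta\ne\beta'$, the intersection $K_\beta\cap K_{\beta'}$ lies in the hyperplane $(\beta-\beta')x_1=f^*_\beta-f^*_{\beta'}$. Hence only countably many $K_\beta$ have positive measure. For all other $\beta$, Theorem 6 applies with $u=0$. □

### 3.2 Lower semi-continuous problems

We now prove the main result. Theorem 6 does not suffice for it, because $K(\gamma)$ can be a feasible plateau of positive measure lying above $f^*$. The random threshold in step 2 deals with this case.

**Theorem 8** *Let $p>0$ and $\int v^{-1}\nu(dv)=\infty$. On every problem satisfying Assumption 4, Algorithm 1 has $\sigma=\infty$. If in addition $m(S^*)=0$, then*

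$$\mathbb E\tau_\epsilon=o\bigl(1/V(\epsilon)\bigr)\quad\text{as }\epsilon\to0,$$

*whereas PRS has $\mathbb E\tau_\epsilon=1/V(\epsilon)$.*

*Proof* We may assume $m(S^*)=0$. By Lemma 5 it suffices to show that $\Lambda=\infty$.

If $\{f\le\gamma,\ \theta=0\}$ is null, then so is $K(\gamma)$ by (3), and Theorem 6 gives $\Lambda=\infty$.

Otherwise $\gamma$ is finite and $\{f=\gamma,\ \theta=0\}$ has positive measure. Since $S^*$ is null, $\gamma>f^*$. By (3) and the definition of $\gamma$, the set $K(c)$ is null for every $c<\gamma$. We exhibit a set $Y$ of positive measure such that $c_0=f(y)$ with $y\in Y$ almost surely gives both $c_j>f^*$ for all $j$, and $m(U_j)\to0$.

If $\{f^*<f<\gamma\}$ has positive measure, take it as $Y$. Then $c_\infty=c_0\in(f^*,\gamma)$, and (6) gives $m(U_j)\to0$.

If that set is null, take $Y=\{f=\gamma\}$. Then $c_j=\gamma$ for all $j$, almost surely. The test in step 3(b) is strict, so $E_j$ equals $\{f\le f^*,\ \theta\le2^{-j}\}$ up to a null set. The argument for (6) now shows that $\bigcap_jU_j\subset K(f^*)$, which is null.

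In both cases the ideal trial is successful for every $v$. Since $v$ is independent of the other data, $\Lambda\ge p\,m(Y)\int v^{-1}\nu(dv)=\infty$. □

For example, let $p=1/2$, and let $\nu$ put mass $1-\delta$ at $v=1$ and spread mass $\delta\in(0,1)$ uniformly over $(0,1)$. The resulting method has $\sigma=\infty$ under Assumption 4, and $\sigma\ge1-\delta$ on every measurable problem.

## 4 Limits on acceleration

The results of this section apply to every method. Each hard problem is built in stages, starting from a Borel problem $P_0$. Where a constraint is present, we take $q=1$ and $g=\theta$.

At stage $j$ we choose an integer $k_j$. For a Borel set $A$, let $\mu_j(A)$ be the expected number of the first $k_j$ sample points which lie in $A$ when the method is run on $P_{j-1}$. Put

$$\lambda_j=\mu_j+2^j\sum_{l<j}\mu_l.$$

With the earlier stages fixed, $\lambda_j(\Omega)=k_j+O(1)$ as $k_j\to\infty$. We then choose a set $A_j$ of volume $a_j$, called a *needle*, and obtain $P_j$ by changing $P_{j-1}$ on $A_j$. Write $D_j=\bigcup_{i\ge j}A_i$.

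In the next lemma, $T_\epsilon$, $V$, $M_k$ and $\sigma$ refer to the final problem $P$. The set $H$ is empty except in Theorem 11.

**Lemma 9** *Let $\lambda_j(A_j)\le1$ for all $j\ge2$. Let $H$ be a Borel set with $\mu_j(H)\le2^{-j}$ for all $j$. Suppose that, for every $j$, the problem $P$ agrees with $P_{j-1}$ outside $D_j\cup H$.*

*(a) If $j\ge2$ and $T_\epsilon\subset D_j\cup H$, then $M_{k_j}(\epsilon)\ge1-\lambda_j(A_j)-2^{1-j}$.*

*(b) Let $b,s,\xi>0$ satisfy $b\xi<1-e^{-s\xi}$, and let $a_j\to0$ and $k_j=\lfloor\xi/a_j\rfloor$. Suppose that, along an infinite sequence of indices $j$, there are $\epsilon_j>0$ with*

$$\lambda_j(A_j)\le bk_ja_j,\qquad T_{\epsilon_j}\subset D_j\cup H,\qquad V(\epsilon_j)\ge(1-o(1))a_j.$$

*Then $\sigma\le s$.*

*Proof* With the same seed, the runs on $P$ and $P_{j-1}$ generate the same points, up to and including the first point in $D_j\cup H$. The probability that this point is among the first $k_j$ is at most

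$$\mu_j(D_j\cup H)\le\lambda_j(A_j)+\sum_{i>j}2^{-i}\lambda_i(A_i)+2^{-j}.$$

This proves (a). For (b), along the given sequence we have $M_{k_j}(\epsilon_j)\ge1-b\xi-o(1)$ and $(1-V(\epsilon_j))^{sk_j}\le e^{-s\xi}+o(1)$. Hence (2) fails. □

Whenever $b<s$, the condition $b\xi<1-e^{-s\xi}$ holds for all small $\xi>0$. It implies $bk_ja_j<1$.

### 4.1 An integral test

The following theorem shows that the bound (5), with $p=0$, describes all right-continuous guarantees expressed in terms of $m(K(\gamma))$.

**Theorem 10** *Let $s:[0,1]\to[0,\infty]$ be non-increasing and right-continuous. There is a method with $\sigma\ge s(m(K(\gamma)))$ on every problem if and only if*

$$\int_0^1s(u)\,du\le1.$$

*If the integral exceeds one, every method violates the bound on some bound constrained problem with an upper semi-continuous objective.*

*Proof* Suppose the integral is at most one. By adding a constant to $s$, we may assume that it equals one. Let $\nu(dv)=-v\,ds(v)$ on $(0,1)$, and give $\nu$ an atom of mass $s(1^-)$ at $v=1$. This is Khinchin's representation of a decreasing density, and Fubini's theorem shows that $\nu$ has total mass one. With $p=0$, the right hand side of (5) equals $s(u)$ for $u<1$, and is at least $s(1)$ for $u=1$.

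Now suppose the integral exceeds one, and fix a method. By truncating $s$ we may assume that it is bounded. Choose an integer $L$ and $\delta>0$ so that the numbers

$$b_i=\max\{s(i/L)-2\delta,\ 0\},\qquad i=1,\ldots,L,$$

have mean $\bar b>1$. Choose $\xi>0$ with $b_i\xi<1-e^{-(b_i+\delta)\xi}$ for all $i$. Let $R_i$ be the slab $\{(i-1)/L<x_1<i/L\}$. The problem $P_0$ has $f\equiv1$ and $\theta\equiv0$.

At stage $j$ take $a_j=1/(LN)\le2^{-j}$ and $k_j=\lfloor\xi/a_j\rfloor$, with the integer $N$ so large that $\lambda_j(\Omega)\le\bar bk_j$. Then some index $i$ with $b_i>0$ satisfies $\lambda_j(R_i)\le b_ik_j/L$. Cut $R_i$ into $N$ open slabs of width $a_j$. One of them, which we take as $A_j$, satisfies $\lambda_j(A_j)\le b_ik_ja_j$. On $A_j$, replace $f$ by $\min\{f,1/(j+1)\}$.

The limiting objective is an infimum of upper semi-continuous functions, and so is upper semi-continuous. It has $f^*=\gamma=0$ and $T_{1/(j+1)}=D_j$.

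Let $i^*$ be the largest index used at infinitely many stages. The set $K(\gamma)$ lies in the closure of every $D_j$, and hence in $\{x_1\le i^*/L\}$. Therefore

$$s(m(K(\gamma)))\ge s(i^*/L)=b_{i^*}+2\delta.$$

Lemma 9(b), applied along the stages which use $i^*$, gives $\sigma\le b_{i^*}+\delta$. □

In particular, no method has a speed-up of at least some fixed $s>1$ on all measurable problems.

### 4.2 The effect of general constraints

For bound constrained problems, Theorem 6 gives an infinite speed-up for a suitable $\nu$ whenever $K(f^*)$ is null. One might expect the same with general constraints. The next theorem shows that this is false, and that neither part of Assumption 4 can be dropped. The difficulty is that sampling cannot settle which nearly feasible points lie close to feasible ones.

**Theorem 11** *For every method and every $s>1$ there is a problem on which $\sigma\le s$, and for which $S^*=K(f^*)$ is a single section $\{x\in\Omega:x_1=w^*\}$. For $n=1$ this is a single point. The problem can be chosen so that (a) $f$ is linear. Alternatively it can be chosen so that (b) $\theta$ is lower semi-continuous.*

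*Proof* Choose $b\in(1,s)$, then $\xi>0$ with $b\xi<1-e^{-s\xi}$, and $\delta>0$ with $b(1-2\delta)>1$. For (a), let $P_0$ have $f=x_1$ and $\theta\equiv1$. For (b), let it have $f\equiv3$ and $\theta\equiv0$.

The needles are slabs $A_j=\{x_1\in I_j\}$, where $I_j$ is an open interval with right endpoint $r_j$. Each stage also produces a set $Z_j\subset\mathbb R$ which later intervals must avoid. It is a finite union of open intervals, of total length at most $\delta2^{-j}$.

At stage $j$, cut $(0,1)$ into $N$ open intervals of length $a_j=1/N\le\delta2^{-j-1}$, and put $k_j=\lfloor\xi/a_j\rfloor$. Take $N$ so large that $\lambda_j(\Omega)\le b(1-2\delta)k_j$, and that the intervals missing $Z_1\cup\cdots\cup Z_{j-1}$ have total length at least $1-2\delta$. One of these intervals, $I_j$, gives $\lambda_j(A_j)\le bk_ja_j$. On $A_j$ set $f=x_1$ and $\theta=1/(j+1)$. Choose $Z_j$ to contain $I_j$ and the finitely many numbers $w$ with $\mu_j(\{x_1=w\})>2^{-j}$.

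Let $w^*=\liminf r_j$ and $H=\{x_1=w^*\}$. Each $Z_j$ is open and is avoided by all later intervals, so $w^*\notin Z_j$. Hence $H$ misses every needle, and $\mu_j(H)\le2^{-j}$. Form $P$ by making all the changes above, and also setting $f=x_1$ and $\theta=0$ on $H$. In case (a) the objective is still linear. In case (b) the set $\{\theta>\eta\}$ is open in $\Omega$ for each $\eta$, so $\theta$ is lower semi-continuous.

Outside $H$ and the needles, either $\theta=1$ or $f=3$. Infinitely many needles lie in $\{x_1<c\}$ when $c>w^*$, and only finitely many meet this set when $c<w^*$. It follows that $f^*=w^*$ and $S^*=K(f^*)=H$.

Put $\epsilon_j=\max\{r_j-w^*,\ 1/(j+1)\}$, so that $A_j\subset T_{\epsilon_j}$. These numbers are positive and have lower limit zero. Hence infinitely many $j$ satisfy $\epsilon_j<1$ and $\epsilon_j<\epsilon_i$ for all $i<j$. Fix such a $j$ and any $i<j$. We claim that $A_i$ misses $T_{\epsilon_j}$.

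This is clear if $1/(i+1)>\epsilon_j$. Otherwise $\epsilon_j\ge1/(i+1)>1/(j+1)$, and so $\epsilon_j=r_j-w^*$. Also $\epsilon_i>\epsilon_j$ forces $\epsilon_i=r_i-w^*$, and so $r_i>r_j$. The intervals are disjoint, so $f=x_1>r_j=f^*+\epsilon_j$ on $A_i$. This proves the claim.

Thus $T_{\epsilon_j}\subset D_j\cup H$ for infinitely many $j$, and Lemma 9(b) gives $\sigma\le s$. □

### 4.3 The gain can grow arbitrarily slowly

The unbounded factor in Theorem 8 cannot be replaced by any prescribed rate of growth, even for smooth problems.

**Theorem 12** *Let $\phi(k)\to\infty$. For every method there is a bound constrained problem, with a $C^\infty$ objective and a unique minimizer, and sequences $k_j\to\infty$ and $\epsilon_j>0$ such that*

$$M_{k_j}(\epsilon_j)\to1\quad\text{and}\quad(1-V(\epsilon_j))^{k_j\phi(k_j)}\to0.$$

*Proof* Start with $f\equiv0$ and $B_0=\Omega$. At stage $j$, cut the cube $B_{j-1}$ into $N^n$ congruent open cubes of volume $a_j$, and put $k_j=\lfloor2^{-j-1}N^n\rfloor$. For large $N$ we have $k_j\ge j$, $\lambda_j(\Omega)\le2k_j$ and $k_j\phi(k_j)a_j\ge j$. One of the cubes, $A_j$, then has $\lambda_j(A_j)\le2^{-j}$.

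Let $B_j$ be the closed cube concentric with $A_j$ and of half its side. Choose a smooth function $\psi_j$ with values in $[0,1]$, equal to one on $B_j$ and supported in $A_j$. Subtract $\alpha_j\psi_j$ from $f$, where $\alpha_j>0$ is so small that $\|\alpha_j\psi_j\|_{C^j}\le2^{-j}$.

The limit is smooth, and its only minimizer is the common point of the cubes $B_j$. With $\epsilon_j=\sum_{i>j}\alpha_i$ we have $B_j\subset T_{\epsilon_j}\subset A_j$. Lemma 9(a) gives the first limit. The second holds because $k_j\phi(k_j)V(\epsilon_j)\ge2^{-n}j$. □

## 5 The speed-up of ARS and OSCARS

Algorithm 1 keeps returning to regions whose known points are all worse than the best point found. This section shows that some behaviour of this kind is needed.

Call a method *anchored* if it has the following two properties on bound constrained problems. First, each sample point after the first is drawn uniformly from an axis-parallel box in $\Omega$ which contains a best sample point found so far. Second, almost surely infinitely many of these boxes equal $\Omega$.

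With stopping rules suspended, ARS with restarts, OSCARS and F-OSCARS are anchored. For F-OSCARS, the first property holds because its filter contains only best points when $\theta\equiv0$. The second is Theorem 9 of [13].

**Theorem 13** *For every anchored method and every $s>1$ there is a bound constrained problem, with a continuous objective and exactly two minimizers, on which $\sigma\le s$.*

*Proof* Choose $b\in(1,s)$, then $\xi>0$ with $b\xi<1-e^{-s\xi}$, and $\beta\in(0,1/2)$ with $(1-2\beta)^{-n}<b$. Put $B_{-1}=[0,\beta]^n$ and $B_0=[1-\beta,1]^n$. Let $\kappa_{-1}=0$, and $\kappa_j=1-2^{-j}$ for $j\ge0$.

Start with $f\equiv0$. The needle $A_j$ will be an open cube in $B_{j-2}$ of volume $a_j\le2^{-j}$, so the needles alternate between two opposite corners of $\Omega$. Let $B_j\subset A_j$ be a closed concentric cube of volume $a_jj/(j+1)$. Choose a continuous function $\psi_j$ with values in $[0,1]$, equal to one on $B_j$ and zero outside $A_j$. Stage $j$ subtracts $(\kappa_j-\kappa_{j-2})\psi_j$ from $f$. The minimum of $P_j$ is then $-\kappa_j$. It is attained throughout $B_j$, and nowhere outside $A_j$.

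Choose $A_1$ arbitrarily, and always take $k_j=\lfloor\xi/a_j\rfloor$. For $j\ge2$, run the method on $P_{j-1}$. It samples $B_{j-1}$ after an almost surely finite time, and from then on all its best points lie in $A_{j-1}$. A box which contains such a point and meets $B_{j-2}$ has volume at least $(1-2\beta)^n$. Hence, as $k_j\to\infty$,

$$\lambda_j(B_{j-2})\le(1-2\beta)^{-n}\,k_j\,m(B_{j-2})+o(k_j).$$

A sufficiently fine partition of $B_{j-2}$ into congruent cubes therefore contains an open cube $A_j$ with $\lambda_j(A_j)\le bk_ja_j$.

The series defining $f$ converges uniformly. Its minimum is $-1$, and it has exactly one minimizer in each of $B_{-1}$ and $B_0$. With $\epsilon_j=2^{-j}$ we have $B_j\subset T_{\epsilon_j}\subset A_j\cup A_{j+1}$. Lemma 9(b) gives $\sigma\le s$. □

Any theorem asserting that ARS beats PRS by a fixed factor, in the sense of Definition 2, must therefore exclude problems of this kind. On each of them, Algorithm 1 with the parameters of Theorem 8 has $\sigma=\infty$.

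## 6 Conclusion

The assumptions under which stochastic filter methods are known to converge are already enough to outperform pure random search by an unbounded factor, provided the solution set has measure zero. Comparisons of objective values and a fixed number of stored points suffice. Without semi-continuity, the right-continuous guarantees in terms of $m(K(\gamma))$ are exactly those which pass an integral test. With general constraints, dropping either semi-continuity assumption removes the guarantee altogether.

These results are asymptotic, and Theorem 12 shows that no uniform rate is possible. Algorithm 1 was designed for analysis. Its sweeps are expensive when $n$ is large, and it has not been tested numerically. It can be alternated with a practical method such as F-OSCARS, which at most doubles the cost of each and preserves the conclusion of Theorem 8.
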